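# A single convex penalty for all finite-variance error distributions in high-dimensional multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset selection has prediction risk bounds that need no condition on the explanatory variables and that adjust to the error distribution. We show that least squares with a convex penalty can share both properties. For every design and every value of an integer parameter, we construct one norm without reference to the error distribution. The resulting estimator satisfies an oracle inequality with leading constant one for any number of responses and any square-integrable error matrix, including dependent and heavy-tailed ones. With a suitable scalar tuning parameter, the remainder is, up to universal constants, the $\ell_0$ penalty plus the overfit of $\ell_0$ selection on the least favorable list of subspaces. In this worst-case sense, and up to constants, no convex penalty does better for any centered error distribution, even a penalty designed for that distribution. For normal errors with unknown covariance matrix $\Sigma$ and $k_0$ active variables out of $k$, the risk is at most a constant times $k_0\{\operatorname{tr}(\Sigma)+\lambda_{\max}(\Sigma)\log(ek)\}$ on every design. The norm is defined variationally. Neither a polynomial-time algorithm nor variable selection consistency is claimed.

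**Keywords:** Multivariate linear regression; Convex penalty; Oracle inequality; Unknown covariance matrix; Non-normal errors; Mutual information

## 1 Introduction

In multivariate linear regression, $p$ responses measured on each of $n$ units are explained by the same $k$ variables. Let $Y$ be the $n\times p$ response matrix and $X\ne0$ a fixed $n\times k$ design. We write

$$Y=M^*+U,\tag{1}$$

where $M^*$ is deterministic and $U$ is a random error matrix. In the usual specification, $M^*=X\Theta^*$, only $k_0$ rows of $\Theta^*$ are nonzero, and the rows of $U$ are independent with mean zero and unknown covariance matrix $\Sigma$. The loss is $\|X\widehat\Theta-M^*\|^2$, where $\|\cdot\|$ is the Frobenius norm.

The benchmark for this problem is subset selection by an $\ell_0$ penalty. Its risk analysis uses only the number and dimensions of the candidate subspaces [2]. The analysis therefore applies to every design, and the error distribution enters only through the amount of noise that such subspaces can capture. The fitted values, however, are discontinuous in $Y$, which makes the method unstable [3].

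A convex penalty gives unique fitted values that are 1-Lipschitz in $Y$. The standard choice is the group LASSO [23], whose fast-rate bounds require a restricted eigenvalue condition [13]. Already for $p=1$, the LASSO [5] and all coordinate-separable convex penalties [25] miss the $\ell_0$ rate on some designs. Related lower bounds hold for preconditioned $\ell_1$ penalties [9]. Exponential weighting needs no design condition [17], but it is not a convex penalized least squares method. Optimal convex regularizers have been studied under other criteria in [10, 21].

Sekino, Oda and Wakaki [19] sought a stable substitute for the $\ell_0$ penalty when $p$ may exceed $n$, the largest eigenvalue of $\Sigma$ may be of order $p$, and the errors are not normal. For their nonconvex group exponential penalty, they found a local minimizer that is selection consistent and has squared estimation error $O_p(pk/n)$. Both this result and their convexity condition require a lower bound on the eigenvalues of $X'X/n$. They leave open the relaxation of the convexity condition and the case $k>n$.

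Their setting raises a more basic question: can a convex penalty match the $\ell_0$ penalty when the design is arbitrary and the error distribution is unknown? A theory for spherical errors does not settle this. Whitening requires $\Sigma$, and replacing $\Sigma$ by $\lambda_{\max}(\Sigma)I_p$ loses a factor of order $p$ in the dimension term for the equicorrelated errors of [19]. Neither device deals with heavy tails. We answer the question as follows.

- For each design and integer parameter $q$, one norm satisfies an $\ell_0$-type oracle inequality for every $p$ and every square-integrable $U$ (Theorem 1). No independence or higher moment is assumed. For every centered error distribution, this inequality is optimal up to constants among 1-Lipschitz estimators, in the worst case over lists of subspaces (Theorem 2).
- For normal errors, a norm that does not depend on $\Sigma$ attains the rate $k_0\{\operatorname{tr}(\Sigma)+\lambda_{\max}(\Sigma)\log(ek)\}$ on every design (Corollary 1). Given a suitable upper bound on $k_0$, its scalar tuning parameter can be chosen from the data, also when $k>n$ and $p>n$ (Theorem 3).

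The starting point is a convex body adapted to spherical normal noise with $q$ responses. We apply its support function to $q$ random linear combinations of the $p$ responses and average. The main step shows that a random matrix whose noisy Gaussian sketch carries little information lies near a random subspace of small dimension and entropy. This reduces arbitrary errors to the quantities that govern subset selection.

The proofs borrow several ideas. Bounding risk by a distance to the subdifferential follows [15]. Gaussian averages of norms are standard in Banach space theory [16]. Information integrals of the kind used below appear in Liu's treatment of the majorizing measure theorem [12] (see also [22]), and the integration argument in Lemma 2 adapts that of [24].

Section 2 defines the estimator, Section 3 states its properties, and Section 4 concludes. The proofs are in the appendices.

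## 2 Estimation method with a Gaussian-averaged norm

We write $\langle A,B\rangle=\operatorname{tr}(A'B)$ and $\|\cdot\|_{\rm op}$ for the operator norm. Projectors are orthogonal, act from the left, and $P^\perp=I_n-P$. Entropy $H$ and mutual information $\mathrm I$ use natural logarithms. The letter $C$ denotes universal constants. An integer $q\ge1$ is fixed, and we always assume $\mathrm E\|U\|^2<\infty$.

### 2.1 Subset selection and its overfit

A *list* is a finite family of nonzero subspaces $V_m\subseteq\mathbb R^n$ with weights $L_m$ such that $\sum_me^{-L_m}\le1$. Let $P_m$ be the projector onto $V_m$, and put

$$d_m=\dim V_m,\qquad \kappa_m=qd_m+L_m .$$

For a nonzero matrix $M$ with $n$ rows, let $\kappa(M)=\min\{\kappa_m:P_mM=M\}$, with $\min\emptyset=\infty$. Set $\kappa(0)=1$.

The *regression list* consists of the nonzero column spaces of the submatrices $X_S$, $S\subseteq\{1,\dots,k\}$, with weights $L_S=|S|\log2+\log\binom k{|S|}$. Let $s(\Theta)$ be the number of nonzero rows of $\Theta$, with $s(0)=1$, and write $k_0=s(\Theta^*)$. For this list,

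$$\kappa(X\Theta)\le s\{q+\log(2ek/s)\},\qquad s=s(\Theta).\tag{2}$$

For $\mu>0$, the *$\ell_0$ selector* chooses the fit $P_mY$ that minimizes $\|Y-P_mY\|^2+\mu\kappa_m$. It chooses the zero fit instead if $\|Y\|^2$ is smaller than this minimum. We define the *overfit* of the error distribution by

$$D(\mu)=\sup_{\text{lists}}\ \mathrm E\max_m\big(\|P_mU\|^2-\mu\kappa_m\big)_+ .\tag{3}$$

This is the type of quantity that the usual union bound for subset selection controls. It depends on $q$, $\mu$ and the law of $U$, but not on $X$.

### 2.2 The penalty

Fix a list, and let $G$ be an $n\times q$ matrix of independent standard normal variables. Among the nonempty, origin-symmetric, compact convex subsets of the ball of radius $2\sqrt{nq}$ in $\mathbb R^{n\times q}$, let $K$ maximize

$$\Psi(K)=\Pr(G\in K)-\frac12\sum_me^{-L_m}\Pr\big(\sqrt2P_mG\in P_mK\big).\tag{4}$$

Let $h(B)=\max_{Z\in K}\langle Z,B\rangle$. The following lemma says that the relevant faces of $K$ are close to normal noise (the proof is given in Appendix 2).

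**Lemma 1.** *A maximizer $K$ exists, and $h$ is a norm. Every $B\in\mathbb R^{n\times q}$ satisfies*

$$\mathrm E\operatorname{dist}^2\big(G,\partial h(B)\big)\le6\kappa(B).$$

Let $\Xi$ be a $p\times q$ matrix of independent $N(0,1/q)$ variables. Define

$$\Omega(M)=\mathrm E\,h(M\Xi),\qquad M\in\mathbb R^{n\times p}.\tag{5}$$

This is a norm, and it depends on $M$ only through $MM'$. The same $K$ is used for all $p$. If $h$ were the sum of the Euclidean norms of the rows, (5) would give a multiple of the group LASSO norm.

The estimator $\widehat M$ minimizes

$$\tfrac12\|Y-M\|^2+\lambda\Omega(M)\tag{6}$$

over matrices with columns in $\sum_mV_m$. For the regression list, this means that $\widehat M=X\widehat\Theta$, where $\widehat\Theta$ minimizes the convex function $\frac12\|Y-X\Theta\|^2+\lambda\Omega(X\Theta)$. For fixed $\lambda$, the fit is unique and 1-Lipschitz in $Y$, whatever the rank of $X$.

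## 3 Theoretical properties of the estimator

### 3.1 Oracle inequality

Let $\Delta$ be any square-integrable random $n\times p$ matrix, possibly dependent on $U$. Take $\Xi$ and $G$ independent of each other and of $(U,\Delta)$. Put

$$\delta=(\mathrm E\|\Delta\|^2)^{1/2},\quad B=\Delta\Xi,\quad \iota(t)=\mathrm I(B;tB+G),\quad \mathcal J(\Delta)=\int_0^\infty\frac{\iota(t)}{t^2}\,dt .$$

The next two lemmas compare $\mathcal J(\Delta)$ with the growth of the penalty and with the noise (the proofs are given in Appendices 3 and 4).

**Lemma 2.** *If $M\in\mathbb R^{n\times p}$ is deterministic and $\kappa(M)<\infty$, then*

$$\mathcal J(\Delta)\le2\,\mathrm E[\Omega(M+\Delta)-\Omega(M)]+12\sqrt{\kappa(M)}\,\delta .$$

**Lemma 3.** *For every $\mu>0$,*

$$\mathrm E\langle U,\Delta\rangle\le225\sqrt\mu\,\mathcal J(\Delta)+10\sqrt{\mu+D(\mu)}\,\delta .$$

Together they give the main result (the proof is given in Appendix 5).

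**Theorem 1.** *Fix a list and $q$. Let $p$, $M^*$ and the distribution of $U$ be arbitrary, subject to $\mathrm E\|U\|^2<\infty$. If $\mu>0$ and $\lambda\ge450\sqrt\mu$, then every $M\in\mathbb R^{n\times p}$ satisfies*

$$\mathrm E\operatorname{dist}^2\big(U,\lambda\,\partial\Omega(M)\big)\le73\lambda^2\kappa(M)+200D(\mu).\tag{7}$$

*Consequently,*

$$\mathrm E\|\widehat M-M^*\|^2\le\min_M\big\{\|M-M^*\|^2+73\lambda^2\kappa(M)\big\}+200D(\mu).\tag{8}$$

For the regression list, (2) turns (8) into a sparsity oracle inequality with no condition on $X$. The next theorem shows that the term $D(\mu)$ is also incurred by subset selection and by every convex penalty (the proof is given in Appendix 6).

**Theorem 2.** *Fix $n$, $p$, $q$, $\mu>0$ and the distribution of $U$.*

*(i) The supremum over lists of the risk of the $\ell_0$ selector at $M^*=0$ is at least $D(\mu)$.*

*(ii) Let $\mathrm EU=0$ and $D_0\ge0$. Suppose that for every list there is a 1-Lipschitz map $f$, which may depend on the list and on the distribution of $U$, such that*

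$$\mathrm E\|f(M+U)-M\|^2\le\mu\kappa(M)+D_0\quad\text{for all }M.$$

*Then $D(2\mu)\le2\mu+4D_0$. Hence, for every list, the estimator (6) with $\lambda=450\sqrt{2\mu}$ satisfies*

$$\mathrm E\|\widehat M-M^*\|^2\le\min_M\big\{\|M-M^*\|^2+C\mu\kappa(M)\big\}+800D_0 .$$

Part (ii) covers all convex penalized least squares estimators. Thus any such guarantee that holds for all lists is reproduced, up to constants, by the norm (5). The comparison is made separately for each error distribution. It is a worst-case comparison over lists, and not a comparison on each individual design.

### 3.2 Explicit rates

From now on we use the regression list. Consider the following two alternative conditions.

- **(A)** There is a positive semidefinite $np\times np$ matrix $\Gamma$ such that $\mathrm E\exp\{a'\operatorname{vec}(U')\}\le\exp(a'\Gamma a/2)$ for all $a\in\mathbb R^{np}$.
- **(B)** The rows $u_1,\dots,u_n$ of $U$ are independent and identically distributed, with mean zero and finite covariance matrix.

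Under (A), put

$$\sigma^2=\lambda_{\max}(\Gamma),\qquad \tau=\max_{v\in\mathbb R^n,\ \|v\|=1}\operatorname{tr}\{\Gamma(vv'\otimes I_p)\}.$$

Condition (A) allows dependent observations and a different covariance matrix in each row. For independent $N_p(0,\Sigma)$ rows, it holds with $\sigma^2=\lambda_{\max}(\Sigma)$ and $\tau=\operatorname{tr}(\Sigma)$. Condition (B) is the basic error model of [19]. The following corollaries are proved in Appendix 7.

**Corollary 1.** *Suppose that (A) holds, $\lambda>0$ and $\lambda\ge900(\sigma^2+\tau/q)^{1/2}$. Then*

$$\mathrm E\|X\widehat\Theta-M^*\|^2\le\min_\Theta\Big[\|X\Theta-M^*\|^2+74\lambda^2s(\Theta)\Big\{q+\log\frac{2ek}{s(\Theta)}\Big\}\Big].$$

*For each $x>0$, the loss exceeds the right-hand side plus $\lambda^2x$ with probability at most $e^{-x}$.*

Suppose that $M^*=X\Theta^*$, the rows of $U$ are independent $N_p(0,\Sigma)$, and $\lambda$ takes its smallest allowed value. With $q=\lceil\log(2ek)\rceil$, the norm depends on $X$ alone, and the risk is at most

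$$Ck_0\{\operatorname{tr}(\Sigma)+\lambda_{\max}(\Sigma)\log(ek)\}.$$

With $q=\lceil\operatorname{tr}(\Sigma)/\lambda_{\max}(\Sigma)\rceil$, the logarithm improves to $\log(ek/k_0)$. This is the minimax order for orthogonal designs, even when $\Sigma$ is known. Indeed, the first term is the minimax risk for a known support. The second follows by restricting the rows of $\Theta^*$ to a leading eigendirection of $\Sigma$ and using the univariate lower bound in [2].

**Corollary 2.** *Suppose that (B) holds. Let $q=1$, $b>0$ and $\lambda=2600b$. Then*

$$\mathrm E\|X\widehat\Theta-M^*\|^2\le\min_\Theta\Big\{\|X\Theta-M^*\|^2+Cb^2s(\Theta)\log\frac{ek}{s(\Theta)}\Big\}+2\operatorname{rank}(X)\,\mathrm E(\|u_1\|-b)_+^2 .$$

For example, let $M^*=X\Theta^*$ and $\mathrm E\|u_1\|^{2+\eta}\le v^{2+\eta}$. The last expectation is then at most $v^{2+\eta}b^{-\eta}$, and optimizing over $b$ bounds the risk by

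$$Cv^2\operatorname{rank}(X)^{2/(2+\eta)}\{k_0\log(ek/k_0)\}^{\eta/(2+\eta)} .$$

### 3.3 Tuning parameter selection

For normal errors, the choice of $\lambda$ requires no prior knowledge of $\Sigma$. We assume the following.

- **(C)** $M^*=X\Theta^*$, the rows of $U$ are independent $N_p(0,\Sigma)$ with $\Sigma$ positive definite, and $q=\lceil\log(2ek)\rceil\le n$. An integer $\bar s$ is given such that $k_0\le\bar s\le\min(k,n/2)$ and $\log\binom k{\bar s}\le n/16$.

If $k\le n/2$, one may take $\bar s=k$. Let $R_S$ be the residual matrix from least squares on $X_S$, and set

$$\hat\nu=\frac8n\min_{|S|=\bar s}\big\{\|R_S\|_{\rm op}^2+q^{-1}\|R_S\|^2\big\},\qquad\hat\lambda=900\sqrt{\hat\nu}.$$

The following theorem is proved in Appendix 8.

**Theorem 3.** *Suppose that (C) holds and $x>0$. With probability at least $1-e^{-x}-4e^{-n/16}$, the estimator with $\lambda=\hat\lambda$ satisfies*

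$$\|X(\widehat\Theta-\Theta^*)\|^2\le C(k_0+x/q)\{\operatorname{tr}(\Sigma)+q\lambda_{\max}(\Sigma)\}.$$

## 4 Conclusion

For prediction bounds that depend only on the dimensions and weights of the candidate models, convexity costs at most a universal constant. This holds for every number of responses and every square-integrable error distribution, and the shape of the penalty need not be adapted to that distribution. Stability and $\ell_0$-type accuracy are therefore compatible in the setting of [19], including singular designs and strongly spiked covariance matrices.

The result has limitations. We give no efficient way to evaluate $\Omega$, and the numerical constants are far from sharp. The estimator need not have zero rows, so it does not provide the selection guarantee of [19]. The data-driven choice of $\lambda$ is proved only under (C). It would be useful to identify classes of correlated designs for which a norm with the property in Lemma 1 can be computed efficiently. The proof of Theorem 1 applies unchanged to any such norm.

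## Appendix 1: Results used in the proofs

Here $G$ is standard normal in a Euclidean space, and $\gamma$ is its law.

**(F1)** Transport inequality [20]. Any law $\rho$ admits a coupling of $\xi\sim\rho$ with $G$ such that $\mathrm E\|G-\xi\|^2\le2\,\mathrm{KL}(\rho\|\gamma)$. Taking $\rho=\gamma(\cdot\mid F)$ gives $\mathrm E\operatorname{dist}^2(G,F)\le-2\log\gamma(F)$.

**(F2)** Brenier's theorem [4, 14]. Every law with finite second moment is the law of $\nabla\varphi(G)$ for some finite convex function $\varphi$.

**(F3)** Information and mean squared error [7]. Let $Z$ be square-integrable and independent of $G$. Then $e(t)=\mathrm E\|Z-\mathrm E[Z\mid tZ+G]\|^2$ is nonincreasing, and

$$\mathrm I(Z;tZ+G)=\int_0^tu\,e(u)\,du .$$

In particular, with $i=\mathrm I(Z;Z+G)$, we have $e(1)\le2i$ and $\mathrm I(Z;\sqrt2Z+G)\le2i$.

**(F4)** Strong functional representation [11]. Let $T_1,T_2$ be random elements of Polish spaces with finite mutual information. There are $W$ independent of $T_1$ and a measurable $g$ such that $(T_1,g(T_1,W))$ has the law of $(T_1,T_2)$, the variable $g(T_1,W)$ is discrete given $W$, and

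$$H\big(g(T_1,W)\mid W\big)\le3\,\mathrm I(T_1;T_2)+3 .$$

This is a weakening of the bound $\mathrm I+\log_2(\mathrm I+1)+4$, in bits, proved in [11].

## Appendix 2: Proof of Lemma 1

The admissible sets form a compact family in the Hausdorff metric, by Blaschke's selection theorem [18]. The functional $\Psi$ is continuous on this family, so a maximizer exists. The whole ball has $\Psi\ge3/4-1/2$ by Markov's inequality. Hence $\Pr(G\in K)\ge1/4$, the set $K$ has interior points, and $h$ is a norm. Since $\partial h(0)=K$ and $2\log4<6$, (F1) proves the claim for $B=0$.

Now let $B=P_mB\ne0$. Let $\gamma_m$ and $\gamma_m^\perp$ be the laws of the independent matrices $P_mG$ and $P_m^\perp G$. For $z\in P_mK$, define

$$F_z=\{w:P_mw=0,\ z+w\in K\},\qquad a=L_m+(1+qd_m/2)\log2 .$$

For $0<t<h(B)$, put

$$K_t=\{Z\in K:|\langle Z,B\rangle|\le t\},\qquad C_t=\{z\in P_mK:|\langle z,B\rangle|>t\}.$$

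The set $K_t$ is admissible, and $\gamma_m(C_t)>0$. Because $\langle Z,B\rangle=\langle P_mZ,B\rangle$, we have $P_mK_t=P_mK\setminus C_t$. Replacing $K$ by $K_t$ enlarges none of the other projections.

The law of $\sqrt2P_mG$ has density $2^{-qd_m/2}e^{\|z\|^2/4}$ with respect to $\gamma_m$. Thus $\Psi(K_t)\le\Psi(K)$ implies

$$\int_{C_t}\gamma_m^\perp(F_z)\,d\gamma_m(z)\ge\int_{C_t}e^{\|z\|^2/4-a}\,d\gamma_m(z).$$

By symmetry, there is therefore $z\in P_mK$ with $\langle z,B\rangle>t$ and

$$\gamma_m^\perp(F_z)\ge e^{\|z\|^2/4-a}.\tag{9}$$

Let $t\uparrow h(B)$ and take a convergent subsequence of these points. Since $K$ is closed, the reverse Fatou lemma shows that $z\mapsto\gamma_m^\perp(F_z)$ is upper semicontinuous. The limit $z$ thus satisfies (9) and $\langle z,B\rangle=h(B)$. Consequently $z+F_z\subseteq\partial h(B)$.

The left side of (9) is at most one, so $\|z\|^2\le4a$. By (F1),

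$$\mathrm E\operatorname{dist}^2(G,z+F_z)\le qd_m+\|z\|^2+2a-\tfrac12\|z\|^2\le qd_m+4a\le6\kappa_m ,$$

where the last step uses $qd_m\ge1$. Minimizing over $m$ completes the proof. $\square$

## Appendix 3: Proof of Lemma 2

Assume $\delta>0$, and note that $\mathrm E\|B\|^2=\delta^2$. Put

$$R=6\kappa(M),\qquad\Phi=\mathrm E[\Omega(M+\Delta)-\Omega(M)].$$

Let the columns of the $p\times r$ matrix $O$ be an orthonormal basis of the row space of $M$. Then $qr\le\kappa(M)$. The matrices $\Xi_1=O'\Xi$ and $\Xi_2=(I_p-OO')\Xi$ are independent, and $M\Xi$ is a function of $\Xi_1$. If $M=0$, the terms involving $\Xi_1$ are absent.

Define $\psi(b)=h(M\Xi+b)-h(M\Xi)$ and, for $t>0$,

$$v(t)=\max_b\big\{\langle G,b\rangle-\psi(b)-\tfrac t2\|b-B\|^2\big\}.$$

Expanding the square shows that the unique maximizer $b_t$ is a function of $(tB+G,\Xi_1)$. The function $v$ is convex, with subgradient $-\frac12\|b_t-B\|^2$ at $t$. Taking $b=B$ gives $v(t)\ge\langle G,B\rangle-\psi(B)$.

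Let $\beta=\operatorname{dist}(G,\partial h(M\Xi))$. Since $\kappa(M\Xi)\le\kappa(M)$, Lemma 1 gives $\mathrm E\beta^2\le R$. The subgradient inequality gives $\langle G,b\rangle-\psi(b)\le\beta\|b\|$, and therefore $v(t)\le\beta\|B\|+\beta^2/(2t)$. It follows that, for every $t_0>0$,

$$\frac12\int_{t_0}^\infty\|b_t-B\|^2dt\le\beta\|B\|+\frac{\beta^2}{2t_0}+\psi(B)-\langle G,B\rangle .$$

Let $e_1(t)=\mathrm E\|B-\mathrm E[B\mid tB+G,\Xi_1]\|^2$. This is at most $\delta^2$ and at most $\mathrm E\|b_t-B\|^2$. Take expectations above, use $\mathrm E\psi(B)=\Phi$, and choose $t_0=\sqrt R/\delta$. We obtain

$$\int_0^\infty e_1(t)\,dt\le t_0\delta^2+2\sqrt R\,\delta+R/t_0+2\Phi=2\Phi+4\sqrt R\,\delta .\tag{10}$$

By the chain rule,

$$\iota(t)=\mathrm I(B;tB+G\mid\Xi_1)+\mathrm I(\Xi_1;tB+G).$$

By the conditional form of (F3) and Fubini's theorem, the first term contributes exactly the left side of (10) to $\mathcal J(\Delta)$.

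For the second term, $\Xi_1$ is independent of $(\Delta,\Xi_2)$. Hence

$$\begin{aligned}
\mathrm I(\Xi_1;tB+G)&\le\mathrm I(\Xi_1;tB+G\mid\Delta,\Xi_2)\\
&=\frac q2\,\mathrm E\log\det\Big(I_r+\frac{t^2}qO'\Delta'\Delta O\Big)\le\frac{qr}2\log\Big(1+\frac{t^2\delta^2}{qr}\Big),
\end{aligned}$$

by concavity of the logarithm. Since $\int_0^\infty t^{-2}\log(1+c^2t^2)\,dt=\pi c$ for $c>0$, this term contributes at most $\frac\pi2\sqrt{qr}\,\delta$. Finally, $4\sqrt6+\pi/2<12$. $\square$

## Appendix 4: Proof of Lemma 3

We first construct a Lipschitz denoiser whose risk is bounded by mutual information. Its derivative then supplies the required subspace.

**Lemma A.1.** *Let $Z$ be a square-integrable random vector, let $G$ be an independent standard normal vector, and put $i=\mathrm I(Z;Z+G)$. There is a 1-Lipschitz map $f$, the gradient of a convex function, such that $\mathrm E\|f(Z+G)-Z\|^2\le6i$.*

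*Proof.* Let $\rho$ be the law of $Z$, and take $T=\nabla\varphi$ from (F2). Let $f$ be the proximal map of the conjugate $\varphi^*$. It is 1-Lipschitz and is the gradient of a convex function.

If $x=f(z+g)$, then $z+g-x\in\partial\varphi^*(x)$. Also $\xi\in\partial\varphi^*(T\xi)$ wherever $T$ is defined. Monotonicity of the subdifferential gives $\langle x-z,x-T\xi\rangle\le\langle g-\xi,x-T\xi\rangle$. Polarizing the left side and using $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ on the right yields

$$\|f(z+g)-z\|^2\le\|T\xi-z\|^2+\|g-\xi\|^2.\tag{11}$$

Let $\widetilde Z$ be a conditionally independent draw from the law of $Z$ given $Z+G$. Then $\widetilde Z\sim\rho$ and $\mathrm I(Z;\widetilde Z)\le i$. By (F3), $\mathrm E\|\widetilde Z-Z\|^2=2e(1)\le4i$.

Let $\rho_z$ be the law of $\widetilde Z$ given $Z=z$. For $\rho$-almost every $z$, define $\gamma_z$ by $d\gamma_z/d\gamma=(d\rho_z/d\rho)\circ T$. Then $T$ maps $\gamma_z$ to $\rho_z$, and $\mathrm{KL}(\gamma_z\|\gamma)=\mathrm{KL}(\rho_z\|\rho)$. Applying (11) to the coupling in (F1) gives

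$$\mathrm E\|f(z+G)-z\|^2\le\int\|w-z\|^2d\rho_z(w)+2\,\mathrm{KL}(\rho_z\|\rho).$$

Integration over $z$ gives the bound $4i+2i$. $\square$

For a countably valued random projector $P$, write $c(P)=q\,\mathrm E\operatorname{rank}(P)+H(P)$.

**Lemma A.2.** *Let $N$ be a square-integrable random $n\times p$ matrix, independent of $(\Xi,G)$, and put $i=\mathrm I(N\Xi;N\Xi+G)$. There is a countably valued projector $P$, a measurable function of $N$, such that*

$$\mathrm E\|P^\perp N\|^2+c(P)\le\tfrac14\mathrm E\|N\|^2+78i+3 .$$

*Proof.* Apply Lemma A.1 to $Z=N\Xi$. Let $G_1,G_2$ be further independent standard normal $n\times q$ matrices, and set

$$\tilde f(y)=\mathrm Ef(y+G_2/\sqrt2),\qquad Y_1=Z+G_1/\sqrt2 .$$

Jensen's inequality gives $\mathrm E\|\tilde f(Y_1)-Z\|^2\le6i$.

Stack the columns of $n\times q$ matrices into vectors, and let $A$ be the Jacobian of $\tilde f$ at $Y_1$. It is symmetric, with eigenvalues in $[0,1]$. Gaussian integration by parts gives

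$$A=\sqrt2\,\mathrm E_{G_2}\big[\operatorname{vec}\{f(Y_1+G_2/\sqrt2)-Z\}\operatorname{vec}(G_2)'\big].$$

By Bessel's inequality, $\mathrm E\|A\|^2\le12i$.

Let $\bar A$ be the average of the $q$ diagonal $n\times n$ blocks of $A$. Its eigenvalues lie in $[0,1]$, and $q\|\bar A\|^2\le\|A\|^2$. Let $\Pi$ be the projector onto its eigenspaces with eigenvalues above $1/2$. Then

$$q\,\mathrm E\operatorname{rank}(\Pi)\le4q\,\mathrm E\|\bar A\|^2\le48i.\tag{12}$$

Given $N$, the columns of $Z$ are independent centered normal vectors with covariance matrix $NN'/q$. A second integration by parts, now in $\Xi$, gives $\mathrm E\langle Z,\tilde f(Y_1)\rangle=\mathrm E\langle N,\bar AN\rangle$. We also have $\Pi^\perp\preceq2(I_n-\bar A)$ and $\mathrm E\|Z\|^2=\mathrm E\|N\|^2$. Therefore

$$\mathrm E\|\Pi^\perp N\|^2\le2\,\mathrm E\langle Z,Z-\tilde f(Y_1)\rangle\le2\sqrt{6i\,\mathrm E\|N\|^2}\le\tfrac14\mathrm E\|N\|^2+24i.\tag{13}$$

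The projector $\Pi$ is a function of $Y_1$ alone. Data processing and (F3) give $\mathrm I(N;\Pi)\le\mathrm I(Z;Y_1)\le2i$. By (F4), we can represent $\Pi$ as $g(N,W)$, with $W$ independent of $N$ and $H(\Pi\mid W)\le6i+3$.

Adding this to (12) and (13) shows that the asserted inequality holds for $P=g(N,w)$ on average over $w$. It therefore holds for some $w$. $\square$

*Proof of Lemma 3.* First, every countably valued random projector $Q$ satisfies

$$\mathrm E\|QU\|^2\le\mu c(Q)+D(\mu).\tag{14}$$

To see this, give each nonzero value of $Q$ the weight equal to minus the logarithm of its probability. Apply (3) to finite subfamilies and use monotone convergence.

Assume $\delta>0$. Lemma 2 with $M=0$ shows that $\mathcal J(\Delta)<\infty$. Put

$$\omega=\{1+D(\mu)/\mu\}^{1/2},\qquad t_j=2^j\omega/\delta\quad(j\ge0).$$

We construct increasing random projectors $\Pi_0=0,\Pi_1,\dots$, each a countably valued function of $\Delta$. Suppose that $\Pi_0,\dots,\Pi_j$ have been defined, and call this sequence $\mathcal H_j$. Under the conditional law given each value of $\mathcal H_j$, apply Lemma A.2 to $N=t_j\Pi_j^\perp\Delta$. Call the resulting projector $P$. Let $\Pi_{j+1}$ project onto the sum of the ranges of $\Pi_j$ and $P$, and put

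$$Q_j=\Pi_{j+1}-\Pi_j,\qquad\epsilon_j^2=\mathrm E\|\Pi_j^\perp\Delta\|^2,\qquad c_j=q\,\mathrm E\operatorname{rank}(Q_j)+H(\Pi_{j+1}\mid\mathcal H_j).$$

We have $t_j\|\Pi_{j+1}^\perp\Delta\|\le\|P^\perp N\|$ and $\operatorname{rank}(Q_j)\le\operatorname{rank}(P)$. Moreover, $H(\Pi_{j+1}\mid\mathcal H_j)\le H(P\mid\mathcal H_j)$.

Given $\mathcal H_j$, the observation $N\Xi+G$ can be simulated from $t_jB+G$ by applying $\Pi_j^\perp$ and adding fresh normal noise in the range of $\Pi_j$. The information in Lemma A.2, averaged over $\mathcal H_j$, is thus at most $\mathrm I(B;t_jB+G\mid\mathcal H_j)$. This is at most $\iota(t_j)$, because $G$ is independent of $(\mathcal H_j,B)$. Hence

$$t_j^2\epsilon_{j+1}^2+c_j\le\tfrac14t_j^2\epsilon_j^2+78\iota(t_j)+3.\tag{15}$$

Since $\iota$ is nondecreasing, $\sum_j\iota(t_j)/t_j\le2\mathcal J(\Delta)$. Define

$$S_1=\frac14\sum_jt_j\epsilon_j^2,\qquad S_2=\sum_j\frac{c_j}{t_j}+\frac{D(\mu)}{\mu t_0}.$$

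Divide (15) by $t_j$, sum over a finite initial range of $j$, and pass to the limit. Using $t_{j+1}=2t_j$ and $t_0\epsilon_0^2=\omega\delta$, we find

$$S_1+S_2\le\frac{\omega\delta}2+156\mathcal J(\Delta)+\frac{(5+\omega^2)\delta}\omega\le156\mathcal J(\Delta)+7\omega\delta.\tag{16}$$

In particular, $\epsilon_j\to0$, so $\Delta=\sum_jQ_j\Delta$ in mean square.

The chain rule for entropy gives $c(Q_j)\le\sum_{l\le j}c_l$. By (14),

$$\sum_jt_j^{-1}\,\mathrm E\|Q_jU\|^2\le2\mu S_2 .$$

Since $\mathrm E\|Q_j\Delta\|^2\le\epsilon_j^2$, the Cauchy–Schwarz inequality yields

$$\mathrm E\langle U,\Delta\rangle=\sum_j\mathrm E\langle Q_jU,Q_j\Delta\rangle\le\sqrt{8\mu S_1S_2}\le\sqrt{2\mu}\,(S_1+S_2).$$

Now apply (16), together with $156\sqrt2<225$ and $7\sqrt2<10$. $\square$

## Appendix 5: Proof of Theorem 1

Let $\kappa(M)<\infty$. Since $\mathcal J(\Delta)\ge0$ and $225\sqrt\mu\le\lambda/2$, Lemmas 2 and 3 give

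$$\mathrm E\big[\langle U,\Delta\rangle-\lambda\{\Omega(M+\Delta)-\Omega(M)\}\big]\le\Lambda\delta,\qquad\Lambda=6\lambda\sqrt{\kappa(M)}+10\sqrt{\mu+D(\mu)},$$

for every square-integrable $\Delta$.

Let $Z$ be the point of $\lambda\,\partial\Omega(M)$ nearest to $U$. It maximizes $\langle\cdot,U-Z\rangle$ over that set. The directional derivative of $\lambda\Omega$ at $M$ in the direction $U-Z$ is therefore $\langle Z,U-Z\rangle$.

Take $\Delta=t(U-Z)$, divide by $t$, and let $t\downarrow0$. Dominated convergence applies because $\Omega$ is Lipschitz. We get $\mathrm E\|U-Z\|^2\le\Lambda(\mathrm E\|U-Z\|^2)^{1/2}$. Hence

$$\mathrm E\|U-Z\|^2\le\Lambda^2\le72\lambda^2\kappa(M)+200\mu+200D(\mu).$$

Since $200\mu\le\lambda^2$ and $\kappa(M)\ge1$, this proves (7).

Next, strong convexity of (6) gives

$$\|\widehat M-M^*\|^2\le\|M-M^*\|^2+2\langle U,\widehat M-M\rangle-2\lambda\{\Omega(\widehat M)-\Omega(M)\}-\|\widehat M-M\|^2.\tag{17}$$

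Apply the subgradient inequality with $Z$ and complete the square. For every realization of $U$ and every $\lambda>0$, this gives

$$\|\widehat M-M^*\|^2\le\|M-M^*\|^2+\operatorname{dist}^2\big(U,\lambda\,\partial\Omega(M)\big).\tag{18}$$

Together with (7), this proves (8). $\square$

## Appendix 6: Proof of Theorem 2

(i) If $M^*=0$, the selector maximizes $\|P_mU\|^2-\mu\kappa_m$, and returns zero if this maximum is negative. Its loss is therefore at least $\max_m(\|P_mU\|^2-\mu\kappa_m)_+$.

(ii) We use a large-signal argument in the spirit of [1]. Fix a list, and let $r(y)=y-f(y)$. Since $f$ is 1-Lipschitz, $\langle r(y_1)-r(y),y_1-y\rangle\ge0$ for all $y_1,y$.

Fix $m$, $y$, and a matrix $N=P_mN$ with $\|N\|=1$. Put

$$r_t=r(tN+U)=U-\{f(tN+U)-tN\}.$$

By assumption, $\mathrm E\|r_t\|^2$ is bounded in $t$, and $\|\mathrm Er_t\|^2\le\mu\kappa_m+D_0$. Monotonicity of $r$ gives

$$\langle r(y),N\rangle\le\langle r_t,N\rangle+t^{-1}\|r_t-r(y)\|\,\|U-y\|.$$

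Take expectations, let $t\to\infty$, and maximize over $N$. This shows that $\|P_mr(y)\|^2\le\mu\kappa_m+D_0$ for all $y$ and $m$.

Since $U=r(U)+f(U)$, it follows that

$$\max_m\big(\|P_mU\|^2-2\mu\kappa_m\big)_+\le2D_0+2\|f(U)\|^2 .$$

The assumption at $M=0$ gives $\mathrm E\|f(U)\|^2\le\mu+D_0$. Thus $D(2\mu)\le2\mu+4D_0$, and the last assertion follows from (8). $\square$

## Appendix 7: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Set $\mu=(\lambda/450)^2$, so that $\mu\ge4(\sigma^2+\tau/q)$. For a fixed projector $P$ of rank $d$, put $\Gamma_P=(P\otimes I_p)\Gamma(P\otimes I_p)$. This matrix has operator norm at most $\sigma^2$ and trace at most $\tau d$.

As in [8], we use the identity $e^{\|y\|^2/\mu}=\mathrm E\exp(\sqrt{2/\mu}\,g'y)$ for standard normal $g$. Condition (A) then gives

$$\mathrm E\,e^{\|PU\|^2/\mu}\le\det(I_{np}-2\Gamma_P/\mu)^{-1/2}\le e^{2\tau d/\mu}\le e^{qd}.$$

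By Markov's inequality and a union bound, the maximum in (3) exceeds $\mu y$ with probability at most $e^{-y}$, for every list and $y>0$. Hence $D(\mu)\le\mu$. Likewise, the law of $U$ conditioned on any event of probability at least $e^{-x}$ has overfit at most

$$\mu\int_0^\infty\min(1,e^{x-y})\,dy=\mu(1+x).$$

Let $T=\operatorname{dist}^2(U,\lambda\,\partial\Omega(M))$. We claim that

$$\mathrm ET\le74\lambda^2\kappa(M),\qquad\Pr\{T>74\lambda^2\kappa(M)+\lambda^2x\}\le e^{-x}.\tag{19}$$

The first bound follows from (7). Suppose that the second fails. Applying (7) to the law conditioned on the displayed event bounds the conditional mean of $T$ by $74\lambda^2\kappa(M)+\lambda^2x$, which is a contradiction. Now combine (19) with (18) and (2). $\square$

*Proof of Corollary 2.* Let $\bar u_i$ be the projection of $u_i$ onto the ball of radius $b$. Let $U_1$ have rows $\bar u_i-\mathrm E\bar u_i$, and put $U_2=U-U_1$. Write $P_X$ for the projector onto the column space of $X$. The rows of $U_2$ are independent and centered, so

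$$\mathrm E\|P_XU_2\|^2\le\operatorname{rank}(X)\,\mathrm E(\|u_1\|-b)_+^2 .$$

In (17), and hence in (18), we may replace $U$ by $U_1+P_XU_2$. With $F=\lambda\,\partial\Omega(M)$, the last term of (18) is then at most $2\operatorname{dist}^2(U_1,F)+2\|P_XU_2\|^2$.

The function $\operatorname{dist}^2(\cdot,F)$ is convex. By symmetrization, its expectation does not decrease when the rows of $U_1$ are replaced by $\zeta_iw_i$. Here the $\zeta_i$ are independent random signs, and $w_i$ is the difference of two independent copies of $\bar u_i$.

Given the $w_i$, condition (A) holds with the block diagonal matrix $\Gamma$ whose blocks are $w_iw_i'$. Thus $\sigma^2\le4b^2$ and $\tau\le4b^2$. Since $2600>900\sqrt8$, (19) gives $\mathrm E\operatorname{dist}^2(U_1,F)\le74\lambda^2\kappa(M)$. The result follows from (2). $\square$

## Appendix 8: Proof of Theorem 3

Put $\nu=\lambda_{\max}(\Sigma)+\operatorname{tr}(\Sigma)/q$. We first show that $\nu\le\hat\nu\le64\nu$ with probability at least $1-4e^{-n/16}$.

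Fix $S$ with $|S|=\bar s$, and let $o$ be a leading unit eigenvector of $\Sigma$. Both $\|R_S\|^2/\operatorname{tr}(\Sigma)$ and $\|R_So\|^2/\lambda_{\max}(\Sigma)$ have the form $T=\sum_lw_lT_l$, where $w_l\ge0$ and $\sum_lw_l=1$. The $T_l$ are independent, possibly noncentral, chi-squared variables with at least $n/2$ degrees of freedom. Hence

$$\Pr(T\le n/8)\le e^{3n/16}\,\mathrm E\,e^{-3T/2}\le e^{3n/16}\prod_l(1+3w_l)^{-n/4}\le e^{3n/16}4^{-n/4}\le e^{-n/8}.$$

A union bound over $S$ gives $\Pr(\hat\nu<\nu)\le2e^{-n/16}$.

For the upper bound, choose $S$ containing the support of $\Theta^*$, so that $R_S$ is a projection of $U$. The Chevet–Gordon inequality [6] gives

$$\mathrm E\|U\|_{\rm op}\le\sqrt{\operatorname{tr}(\Sigma)}+\sqrt{n\lambda_{\max}(\Sigma)} .$$

By Gaussian concentration, with probability at least $1-2e^{-n/2}$,

$$\|U\|_{\rm op}\le\sqrt{\operatorname{tr}(\Sigma)}+2\sqrt{n\lambda_{\max}(\Sigma)},\qquad\|U\|\le2\sqrt{n\operatorname{tr}(\Sigma)} .$$

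Since $q\le n$, these bounds imply $\hat\nu\le64\nu$.

Let $\lambda_0=900\sqrt\nu$ and $F=\partial\Omega(M^*)$. On the event just obtained, $\lambda_0\le\hat\lambda\le8\lambda_0$. Convexity of $F$ gives $\hat\lambda F=\lambda_0F+(\hat\lambda-\lambda_0)F$, so

$$\operatorname{dist}(U,\hat\lambda F)\le\operatorname{dist}(U,\lambda_0F)+7\operatorname{dist}(0,\lambda_0F).$$

The first term is controlled by (19). For the second, (7) with zero errors gives $\operatorname{dist}^2(0,\lambda_0F)\le73\lambda_0^2\kappa(M^*)$.

Inequality (18) holds for all $\lambda>0$ simultaneously, so it applies to $\hat\lambda$. With the stated probability, the loss is therefore at most $C\nu\{\kappa(M^*)+x\}$. Finally, $\kappa(M^*)\le2qk_0$ by (2). $\square$
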